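# A SHORT REGRET PROOF FOR LANGEVIN THOMPSON SAMPLING WITH APPROXIMATELY GREEDY ACTIONS

Claude

*Autonomous unpublished manuscript*

## A MAIN RESULTS

We revisit Appendix C of *Practical ϵ-Exploring Thompson Sampling for Reinforcement Learning with Continuous Controls* (Anonymous; below, PETS), which builds on the LMC-LSVI analysis of Ishfaq et al. (2024). Its main theorem is a regret bound of $\tilde O(d^{3/2}H^{3/2}\sqrt T)$. The bound is stated for one Langevin chain at constant confidence (Theorem C.10 of PETS), and for the maximum of $n$ chains at arbitrary confidence (Theorem C.11 of PETS). Both forms assume:

> **(S)** Every truncated estimate $Q_h^k(x,\cdot)$ has an $L$-Lipschitz gradient and satisfies the Polyak–Łojasiewicz (PL) inequality.

PETS uses (S) only to show that gradient ascent returns approximately greedy actions. We prove three results. Throughout, $\tilde O$ hides absolute constants and factors polylogarithmic in $d,H,K,1/\delta$.

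1. **A short proof of the regret bound (Theorem C.6).** With $n=\lceil 3\log K\rceil$ chains, the bound holds at every confidence level. We assume only approximately greedy actions, with the same tolerance, Langevin step sizes and update counts as PETS. This proves Theorem C.11 of PETS under a weaker hypothesis.

2. **The statements under (S), for every $n$ (Proposition D.1).** If (S) holds almost surely, Theorems C.10 and C.11 of PETS are both true, but for a degenerate reason. Assumption (S) forces all actions to be equivalent, so the regret is zero.

3. **One chain does not suffice otherwise (Proposition D.2).** Theorem C.10 of PETS becomes false if (S) is replaced by approximate greediness, or is required only with probability $1-o(1)$. Thus we obtain the one-chain statement only in the degenerate sense of item 2. The order $\log K$ in item 1 is necessary.

The gap in the one-chain argument of PETS is at its Eq. 31. An optimism event that has constant probability for a single $(k,h,x,a)$ is used there for all of them simultaneously.

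The closest earlier proofs are the multi-sample analyses of Ishfaq et al. (2021, Theorem 4.7; 2024, Remark 4.3). Our proof removes the following steps from the route taken by Ishfaq et al. (2024) and PETS.

| Earlier step | Replacement |
|---|---|
| Law of the iterate, unrolled over all episodes | A one-episode identity |
| Separate a priori bound on the weights | A by-product of the error bound |
| Covering of the value-function class | Fubini's theorem and the sampler's bounded density |
| Optimism at all state-action pairs at once | Optimism at one pair, averaged along $\pi^*$ |
| Two martingales over all steps | One martingale over episodes |

The third row is the main simplification. It needs no continuity of the action routine, so the optimization error never enters the concentration argument.

Several ingredients come from earlier work. The maximum over samples is used by Ishfaq et al. (2021), and ensembles of logarithmic size by Cassel et al. (2024). The Gaussian computation is the one-episode case of those in Xu et al. (2022) and Ishfaq et al. (2024). The density argument is an instance of the max-information and maximal-leakage principle of adaptive data analysis (Dwork et al., 2015; Esposito et al., 2019). The regret decomposition is standard (Cai et al., 2020), and Kitamura et al. (2026) use a related averaged optimism in linear bandits. Zanette et al. (2020) observed that truncation can damage optimism, and Proposition D.2 turns that observation into a lower bound.

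## B ALGORITHM DETAILS

### B.1 SETTING

We work with an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with rewards in $[0,1]$, played for $K\ge2$ episodes, and put $T=KH$. The initial state $x_1^k$ may depend on earlier episodes. All functions and events below are assumed measurable. Writing $\pi^k$ for the policy of episode $k$ and $\pi^*$ for an optimal policy,

$$\operatorname{Regret}(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k).$$

The MDP is linear in the sense of Jin et al. (2020), an assumption that PETS inherits through the lemmas it cites. That is,

$$r_h(x,a)=\phi(x,a)^\top\theta_h,\qquad \mathbb P_h(\cdot\mid x,a)=\phi(x,a)^\top\psi_h(\cdot),$$

where $\phi(x,a)\in\mathbb R^d$, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\psi_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

Let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and $\hat V_{H+1}^k=0$. The loss and the design matrix are

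$$\mathcal L_h^k(w)=\sum_{\tau<k}\Big[r_h(x_h^\tau,a_h^\tau)+\hat V_{h+1}^k(x_{h+1}^\tau)-w^\top\phi_h^\tau\Big]^2+\|w\|^2,\qquad \Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top .$$

We write $\hat w_h^k$ for the minimizer of the loss and $[t]_0^c=\min\{\max\{t,0\},c\}$. Note that $I\preceq\Lambda_h^k\preceq KI$.

**Algorithm 1** LMC-LSVI with $n$ chains and approximately greedy actions

Set every $w_{h,i}^0=0$. In episode $k=1,\dots,K$:

1. Observe $x_1^k$.
2. For $h=H,\dots,1$:
   - For each $i\in[n]$, obtain $w_{h,i}^k$ from $w_{h,i}^{k-1}$ by $J$ updates $w\leftarrow w-\eta\nabla\mathcal L_h^k(w)+\sqrt{2\eta/\beta}\,g$, each with a fresh $g\sim\mathcal N(0,I)$.
   - Put $W_h^k=(w_{h,i}^k)_{i\le n}\in\mathbb R^{nd}$ and $Q_h^k=[\max_i\phi^\top w_{h,i}^k]_0^{H-h+1}$.
   - Put $\pi_h^k(x)=\mathsf a_h^k(W_h^k,x)$ and $\hat V_h^k(x)=Q_h^k(x,\pi_h^k(x))$, where $\mathsf a_h^k$ is the action routine.
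3. Play $\pi^k$.

With $n=1$ and gradient ascent as the action routine, this is Algorithm 2 of PETS.

### B.2 HYPERPARAMETERS

Let $\kappa$ be the condition number of $\Lambda_h^k$. At $(k,h)$ we use the values prescribed in PETS,

$$\eta=\frac1{4\lambda_{\max}(\Lambda_h^k)},\qquad J=\lceil2\kappa\log(4HKd)\rceil .$$

Write $\sigma=\beta^{-1/2}$. In Section C we fix $\delta\in(0,1)$ and take

$$\iota=\log(8ndT/\delta)>2,\qquad \sigma\ge10H\sqrt{nd\iota},\qquad B=2\sigma\sqrt{d\iota}.\tag{1}$$

The theorem statements in PETS print $1/\beta=\tilde O(H\sqrt d)$, while the proof gives this order to $1/\sqrt\beta$. We follow the proof.

### B.3 ACTION SELECTION

The routines $\mathsf a_h^k$ are arbitrary maps fixed before play. Random initializations are covered by conditioning on their seeds, and history-dependent ones by Remark C.7. We call episode $k$ **$\varepsilon$-greedy** if

$$\hat V_h^k(x)\ge Q_h^k(x,a)-\varepsilon\qquad\text{for all }h,x,a.\tag{2}$$

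Assumption (S) gives (2) by the classical PL argument (see Karimi et al., 2016). Let $q=Q_h^k(x,\cdot)$ and $q^*=\sup q$. With the sign appropriate to maximization, the PL inequality reads $\frac12\|\nabla q\|^2\ge\mu(q^*-q)$. Suppose, as is implicit in PETS, that $\mathcal A$ is convex and contains the iterates. Then

$$q\big(a+\nabla q(a)/L\big)\ge q(a)+\frac{\|\nabla q(a)\|^2}{2L}\ge q(a)+\frac\mu L\big(q^*-q(a)\big).$$

Hence $t^*\ge\frac L\mu\log\frac{q^*-q(a_0)}\varepsilon$ ascent steps give (2). Truncation is monotone and 1-Lipschitz, so the same conclusion holds if the hypothesis and the ascent are applied to the untruncated score. PETS takes $\varepsilon=d^{3/2}H^{3/2}/\sqrt T$.

## C REGRET ANALYSIS

We use three standard inequalities. In the first two, $\phi_\tau\in\mathbb R^d$, $\|\phi_\tau\|\le1$ and $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$.

- **Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1, with Hoeffding's lemma). Let $\phi_\tau$ be predictable. Let $\zeta_\tau$ be martingale differences, each conditionally supported in an interval of length $H$. With probability at least $1-e^{-t}$,
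$$\Big\|\sum_{\tau<k}\phi_\tau\zeta_\tau\Big\|_{\Lambda_k^{-1}}^2\le\frac{H^2}4(d\log k+2t).$$
- **Elliptical potential** (ibid., Lemma 11). $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$.
- **Azuma–Hoeffding.** Let $X_k$ be $\mathcal F_{k+1}$-measurable with values in a fixed interval of length $c$. With probability at least $1-e^{-t}$, we have $\sum_{k\le K}(X_k-\mathbb E[X_k\mid\mathcal F_k])\le c\sqrt{Kt/2}$.

From now on, $\mathcal F_k$ is generated by the first $k-1$ episodes, including their Langevin noise, together with $x_1^k$. We omit the indices $k,h$ when they are fixed.

**Proposition C.1.** *Let $A=I-2\eta\Lambda$. Then $0\preceq A^J\preceq I/(4HKd)$ and*

$$w_{h,i}^k=(I-A^J)\hat w_h^k+A^Jw_{h,i}^{k-1}+\xi_{h,i}^k.\tag{3}$$

*Given $\mathcal F_k$, the vectors $(\xi_{h,i}^k)_{h,i}$ are independent centered Gaussians, with covariances satisfying $\frac{\sigma^2}4\Lambda^{-1}\preceq\Sigma\preceq\sigma^2\Lambda^{-1}$.*

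*Proof.* Since $\nabla\mathcal L(w)=2\Lambda(w-\hat w)$, one update sends $w-\hat w$ to $A(w-\hat w)+\sigma\sqrt{2\eta}\,g$. The quantities $A,\eta,J$ are $\mathcal F_k$-measurable. Iterating gives (3) with

$$\Sigma=2\eta\sigma^2\sum_{j=0}^{J-1}A^{2j}=\sigma^2\Lambda^{-1}(I-A^{2J})(I+A)^{-1}.$$

These matrices commute, so all the bounds follow from $\frac12I\preceq A\preceq(1-\frac1{2\kappa})I$. ∎

**Definition C.2** (Prediction error). Let $u_h^k=\theta_h+\int\hat V_{h+1}^k\,d\psi_h$. Then

$$\phi^\top u_h^k=r_h+\mathbb P_h\hat V_{h+1}^k\in[0,H-h+1],\qquad \|u_h^k\|\le H\sqrt d\le\sigma/8.$$

The prediction error and the bias of chain $i$ are

$$l_h^k=\phi^\top u_h^k-Q_h^k,\qquad m_{h,i}^k=w_{h,i}^k-u_h^k-\xi_{h,i}^k.$$

The regression noise is

$$S_h^k=\sum_{\tau<k}\phi_h^\tau\Big[\hat V_{h+1}^k(x_{h+1}^\tau)-\mathbb P_h\hat V_{h+1}^k(x_h^\tau,a_h^\tau)\Big].$$

This sum is not a martingale, because $W_{h+1}^k$ depends on the data. However, the parameters that would make it large occupy a tiny volume, and a random vector with bounded density is unlikely to land among them.

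**Lemma C.3** (Concentration). *Suppose $K\ge16\iota$. With probability at least $1-Te^{-\iota}$, for all $k$ and all $h<H$,*

$$W_{h+1}^k\in[-B,B]^{nd}\quad\Longrightarrow\quad\|S_h^k\|_{(\Lambda_h^k)^{-1}}\le\tfrac54H\sqrt{nd\iota}\le\sigma/8.$$

*Proof.* Fix $k,h$. Let $S(W)$ be the sum $S_h^k$ on the same data, with $\hat V_{h+1}^k$ computed from the parameter $W$ in place of $W_{h+1}^k$. The set

$$\mathcal B=\Big\{W\in[-B,B]^{nd}:\ \|S(W)\|_{\Lambda^{-1}}>\tfrac54H\sqrt{nd\iota}\Big\}$$

is determined by $\mathcal F_k$. A deterministic $W$ gives a deterministic value function, so the self-normalized bound with $t=2nd\iota$ yields $\Pr(W\in\mathcal B)\le e^{-2nd\iota}$. By Fubini's theorem,

$$\mathbb E\operatorname{vol}(\mathcal B)\le(2B)^{nd}e^{-2nd\iota}.$$

Given $\mathcal F_k$ and the noise at steps $h+2,\dots,H$, the vector $W_{h+1}^k$ is Gaussian with covariance at least $\sigma^2I/(4K)$. Its density given $\mathcal F_k$ is therefore at most $(\sqrt K/\sigma)^{nd}$. Hence

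$$\Pr(W_{h+1}^k\in\mathcal B)\le\big(2B\sqrt K/\sigma\big)^{nd}e^{-2nd\iota}\le e^{-\iota},$$

because $2B\sqrt K/\sigma=4\sqrt{d\iota K}\le K\sqrt d\le e^\iota$. A union bound over $k,h$ completes the proof. ∎

**Lemma C.4** (Error bound). *Suppose $K\ge16\iota$. Let $G_k$ be the event that, for all $h,i$,*

$$\|\xi_{h,i}^k\|_{\Lambda_h^k}\le\sigma\sqrt{2d\iota}\qquad\text{and}\qquad\|m_{h,i}^k\|_{\Lambda_h^k}\le\sigma/2.\tag{4}$$

*Then $\Pr(\bigcap_kG_k)\ge1-3ndTe^{-\iota}$.*

*Proof.* Write $\xi=\Sigma^{1/2}g$ with $g$ standard Gaussian, so that $\|\xi\|_\Lambda\le\sigma\|g\|$. A union bound over coordinates gives the first inequality for all $k,h,i$, except with probability $2ndTe^{-\iota}$. Assume this and the conclusion of Lemma C.3.

We prove the second inequality by induction, in the order in which the algorithm computes the weights. Wherever (4) holds,

$$\|w_{h,i}^k\|\le\sigma/8+\sigma/2+\sigma\sqrt{2d\iota}\le B.$$

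On reaching $(k,h)$, we therefore have $\|w_{h,i}^{k-1}\|\le B$ and $\|S_h^k\|_{\Lambda^{-1}}\le\sigma/8$. The boundary cases hold because $w_{h,i}^0=0$ and $S_H^k=0$.

The normal equations give $\hat w-u=\Lambda^{-1}(S-u)$, so by (3),

$$m_{h,i}^k=(I-A^J)\Lambda^{-1}(S-u)+A^J(w_{h,i}^{k-1}-u).$$

Since $A$ commutes with $\Lambda$,

$$\|m_{h,i}^k\|_\Lambda\le\|S\|_{\Lambda^{-1}}+\|u\|+\frac{2B\sqrt K}{4HKd}\le\frac\sigma8+\frac\sigma8+\sigma\sqrt{\frac\iota K}\le\frac\sigma2.\qquad∎$$

**Lemma C.5** (Optimism). *Define*

$$b_h^k=\min\{H,\,B\|\phi\|_{\Lambda^{-1}}\},\qquad M_h^k=\Big\{(x,a):\ \max_i\phi(x,a)^\top\xi_{h,i}^k<\tfrac\sigma2\|\phi(x,a)\|_{\Lambda^{-1}}\Big\}.$$

*Each fixed pair satisfies $\Pr((x,a)\in M_h^k\mid\mathcal F_k)\le e^{-n/6}$. On $G_k$, we have everywhere*

$$-b_h^k\le l_h^k\le H\,\mathbf 1_{M_h^k}.$$

*Proof.* Given $\mathcal F_k$, the variables $\phi^\top\xi_i$ are independent centered Gaussians with standard deviation at least $\frac\sigma2\|\phi\|_{\Lambda^{-1}}$. The probability is thus at most $\Phi(1)^n\le e^{-n/6}$, where $\Phi$ is the standard normal distribution function.

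Truncation is monotone, is 1-Lipschitz, and fixes $\phi^\top u$. On $G_k$ we have $\|w_i-u\|_\Lambda\le B$ for every $i$, which gives $|l|\le b\le H$. Outside $M_h^k$, some $i$ has $\phi^\top\xi_i\ge|\phi^\top m_i|$. For that chain $\phi^\top w_i\ge\phi^\top u$, so $l\le0$. ∎

We can now prove the regret bound.

**Theorem C.6.** *Run Algorithm 1 with the parameters of Section B.2, and let $\varepsilon\ge0$. Outside an event of probability at most $\delta$, if all episodes are $\varepsilon$-greedy, then*

$$\operatorname{Regret}(K)\le3\sigma dH\iota\sqrt K+T\varepsilon+HTe^{-n/6}.\tag{5}$$

*In particular, for $n=\lceil3\log K\rceil$, $\sigma=10H\sqrt{nd\iota}$ and $\varepsilon=d^{3/2}H^{3/2}/\sqrt T$,*

$$\operatorname{Regret}(K)\le\big(30\sqrt n\,\iota^{3/2}+2\big)\,d^{3/2}H^{3/2}\sqrt T=\tilde O\big(d^{3/2}H^{3/2}\sqrt T\big).$$

*Proof of Theorem C.6.* If $K<16\iota$, the regret is at most $HK\le4H\sqrt{K\iota}$ and (5) holds. Assume $K\ge16\iota$.

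Let $\mathbb E_\pi$ average over a fresh trajectory of $\pi$ from $x_1^k$, with the estimates of episode $k$ held fixed. For any policy $\pi$, telescoping gives

$$V_1^\pi(x_1^k)-\hat V_1^k(x_1^k)=\sum_h\mathbb E_\pi\big[\phi(x_h,a_h)^\top u_h^k-\hat V_h^k(x_h)\big].$$

Subtracting this identity for $\pi^k$ from the one for $\pi^*$,

$$\Delta_k=\underbrace{\sum_h\mathbb E_{\pi^*}\big[Q_h^k(x_h,a_h)-\hat V_h^k(x_h)\big]}_{(i)}+\underbrace{\sum_h\mathbb E_{\pi^*}\big[l_h^k\big]}_{(ii)}+\underbrace{\sum_h\mathbb E_{\pi^k}\big[-l_h^k\big]}_{(iii)}.$$

Let $E_k$ be the event that $G_k$ holds and episode $k$ is $\varepsilon$-greedy.

**Bound for Term (i).** On $E_k$, this term is at most $H\varepsilon$ by (2).

**Bound for Term (ii).** On $E_k$, this term is at most $H\sum_h\mathbb E_{\pi^*}[\mathbf 1_{M_h^k}]$ by Lemma C.5. The law of the trajectory of $\pi^*$ is determined by $\mathcal F_k$. By Fubini's theorem, this upper bound has conditional mean at most $H^2e^{-n/6}$ given $\mathcal F_k$.

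**Bound for Term (iii).** On $E_k$, this term is at most $\sum_h\mathbb E_{\pi^k}[b_h^k]$ by Lemma C.5. The agent plays $\pi^k$, so this upper bound has the same conditional mean as $\sum_hb_h^k(x_h^k,a_h^k)$.

All three upper bounds are nonnegative, so their sum dominates $\mathbf 1_{E_k}\Delta_k$ everywhere. Consequently,

$$X_k=\mathbf 1_{E_k}\Delta_k-\sum_hb_h^k(x_h^k,a_h^k)\in[-H^2,H]$$

satisfies $\mathbb E[X_k\mid\mathcal F_k]\le H\varepsilon+H^2e^{-n/6}$. By Azuma–Hoeffding, with probability at least $1-e^{-\iota}$,

$$\sum_k\mathbf 1_{E_k}\Delta_k\le T\varepsilon+HTe^{-n/6}+H^2\sqrt{2K\iota}+B\sum_{h,k}\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}.$$

By Cauchy–Schwarz and the elliptical potential bound, the last term is at most $BH\sqrt{2dK\iota}=2\sqrt2\,\sigma dH\iota\sqrt K$. Since $\sigma\ge10H\sqrt\iota$, the last two terms together are at most $3\sigma dH\iota\sqrt K$.

By Lemma C.4, this inequality and all the events $G_k$ hold except with probability $(3ndT+1)e^{-\iota}\le\delta$. If all episodes are also $\varepsilon$-greedy, the left side equals the regret. ∎

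**Remark C.7** (History-dependent initialization). Suppose the action routine also depends on $\mathcal F_k$. Apply Lemma C.3 with $\sup_aQ_{h+1}^k(\cdot,a)$ in place of $\hat V_{h+1}^k$, since the former is still a fixed function of $W_{h+1}^k$. Under (2), the two versions of $S_h^k$ differ by $\sum_\tau\phi_h^\tau c_\tau$ with $|c_\tau|\le\varepsilon$. This difference has $\Lambda^{-1}$-norm at most $\|c\|_2\le\varepsilon\sqrt K$.

Hence (5) holds whenever $\sigma\ge10H\sqrt{nd\iota}+8\varepsilon\sqrt K$. Taking $\varepsilon=H\sqrt{d/K}$ gives the same rate, at a cost of $\lceil(L/\mu)\log d\rceil$ further ascent steps.

## D ADDITIONAL RESULTS

This section settles the one-chain statement. Section C does not depend on it.

### D.1 ASSUMPTION (S) HOLDING ALMOST SURELY

**Proposition D.1.** *Let $\mathcal A$ be a convex subset of a Euclidean space, and let $n\ge1$ and $\sigma>0$. Suppose that for each $x$, the function $Q_H^1(x,\cdot)$ is almost surely continuously differentiable. Then $\phi(x,a)$ does not depend on $a$, and $\operatorname{Regret}(K)=0$. In particular, Theorems C.10 and C.11 of PETS hold when (S) holds almost surely.*

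*Proof.* Fix $x,a,a'$, and put $f_W(t)=\max_i\phi(x,(1-t)a+ta')^\top w_i$ for $t\in[0,1]$. The vector $W_H^1$ has a positive density, so $[f_W]_0^1$ is $C^1$ for Lebesgue-almost every $W$.

Since $\phi^\top\psi_1(\mathcal S)\equiv1$, adding $c\,\psi_1(\mathcal S)$ to every $w_i$ adds $c$ to $f_W$. By Fubini's theorem, for almost every $W$, the function $q_c=[f_W+c]_0^1$ is $C^1$ for almost every $c$. Fix such a $W$.

Suppose one of these $C^1$ functions is nonconstant. Then $q_c'\ne0$ on some open interval $U$. On $U$ we have $0<q_c<1$, and so $f_W'=q_c'\neq0$. It follows that $q_{c'}$ has a corner for every $c'$ in the nondegenerate interval $-f_W(U)$, a contradiction.

Thus $q_c$ is constant for almost every $c$. Choosing such a $c$ with $0<f_W(0)+c<1$ gives $f_W(0)=f_W(1)$. By continuity in $W$, this holds for every $W$. Taking all $w_i$ equal gives $\phi(x,a)=\phi(x,a')$. Rewards and transitions are therefore independent of the action, and every policy is optimal. ∎

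### D.2 NECESSITY OF SEVERAL CHAINS

At a state whose value equals the upper truncation level, truncation discards positive noise and keeps negative noise. Averaging over many such states produces a downward bias that the noise at the preceding step almost never overcomes.

**Proposition D.2.** *Let $H=2$, $\mathcal A=[0,1]$, $K=d^{20}$, $1\le\sigma\le d$ and $1\le n\le\frac1{200}\log K$. There are a linear MDP and a deterministic sequence of initial states for which, with probability $1-o(1)$ as $d\to\infty$:*

*(a) Algorithm 1 with exactly greedy actions has regret at least $d^{12}$, whereas $d^{3/2}H^{3/2}\sqrt T=4d^{11.5}$.*

*(b) If $n=1$, then (S) holds for all $k,h,x$ with $L=1$ and $\mu=d^{-47}/2$. Moreover, gradient ascent projected onto $\mathcal A$ is exactly greedy after $L/\mu$ steps, from any starting point.*

The range of $\sigma$ includes both temperature scales mentioned in Section B.2.

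*Proof.* Put $\gamma=d^{-1/5}/16$, $\rho=d^{-7}$ and $N=\lceil\sigma^2\sqrt d\rceil$. The states are $y_1,\dots,y_d,z$. In terms of the standard basis, the features are

$$\phi(y_j,a)=\mathbf e_j,\qquad\phi(z,a)=(1-\rho a)\mathbf e_1+\rho a\,\mathbf e_2.$$

Rewards and transitions are the linear extensions of the following table. After step 2, every state moves to $y_1$.

| Feature | Reward at step 1 | Next state | Reward at step 2 |
|---|---|---|---|
| $\mathbf e_1$ | $1-\gamma$ | $y_1$ | $1/2$ |
| $\mathbf e_j$, $j\ge2$ | $1/2$ | uniform on $y_2,\dots,y_d$ | $1$ |

The first $N$ episodes start at $y_1$, and the next $N$ at $y_2$. The remaining episodes, which we call *late*, start at $z$. Playing $a=0$ at $z$ incurs regret $\rho\gamma$.

Consider the run in which the agent is forced to play $a=0$ at $z$. Its features, rewards and states are independent of the Langevin noise, and its design matrices are diagonal. We show that with probability $1-o(1)$, the forced action is the unique greedy action in every late episode. On that event, the greedy run with the same randomness coincides with the forced run. Below, $w(j)$ denotes coordinate $j$ of $w$.

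**Visit counts.** For $j\ge2$, let $N_j\sim\operatorname{Bin}(N,\frac1{d-1})$ be the total number of visits to $y_j$ at step 2. With $t=\lceil3\sigma^2\rceil\ge3$,

$$\Pr(N_j\ge t)\le\Big(\frac{eN}{t(d-1)}\Big)^t=O(d^{-3/2}).$$

So with probability $1-o(1)$, every $N_j\le3\sigma^2$. We condition on a state sequence with this property.

**Truncation bias.** Fix a late episode. By (3), the coordinates $w_{2,i}^k(j)$, for $i\le n$ and $j\ge2$, are independent Gaussians. Their means are at most $1$, and their variances are at least $\sigma^2/(4(1+N_j))\ge1/16$. Each is therefore at most $3/4$ with probability at least $\Phi(-1)\ge e^{-2}$.

The values $\hat V_2^k(y_j)\in[0,1]$ are thus independent, with means at most $1-e^{-2n}/4\le1-4\gamma$. The weights $N_j/N$ sum to one and are at most $3/\sqrt d$. By Hoeffding's inequality,

$$\sum_{j\ge2}\frac{N_j}N\hat V_2^k(y_j)\le1-3\gamma\tag{6}$$

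except with probability $\exp(-2\gamma^2\sqrt d/3)=\exp(-d^{1/10}/384)$. By a union bound, (6) holds in all late episodes with probability $1-o(1)$.

**Proof of (a).** With probability $1-o(1)$, all noise coordinates in all episodes satisfy $|\xi(j)|\le\sigma(\log d)/\sqrt{\Lambda_{jj}}$. Since $\hat w(j)\in[0,2]$, induction using (3) then gives $|w(j)|\le d^2$ throughout.

If $\Lambda_{jj}>N$, then $w(j)$ differs from the average of its regression targets by at most

$$\frac2N+\frac{d^2+2}{8Kd}+d^{-1/4}\log d=o(\gamma).$$

The three terms come from regularization, the warm start and the noise. Together with (6), this gives, uniformly over chains and late episodes,

$$w_{2,i}^k(1)=\tfrac12+o(\gamma),\qquad w_{1,i}^k(1)=\tfrac32-\gamma+o(\gamma),\qquad w_{1,i}^k(2)\le\tfrac32-3\gamma+o(\gamma).\tag{7}$$

Hence $a=0$ uniquely maximizes $Q_1^k(z,\cdot)$. The regret is $(K-2N)\rho\gamma\ge d^{12}$ for large $d$.

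**Proof of (b).** At each $y_j$, the estimate is constant in $a$. At $z$, the untruncated score is $w(1)+ca$, where $c=\rho(w(2)-w(1))$ and $|c|\le2d^{-5}$. Its truncation is constant or affine with slope $c$, unless $w(1)$ is within $2d^{-5}$ of a truncation level.

In late episodes, (7) excludes this exception. For each of the $4N$ earlier pairs $(k,h)$, Proposition C.1 bounds the density of $w(1)$ by $\sqrt{N+1}/\sigma\le d$. The exception therefore has total probability at most $4N\cdot8d^{-5}\cdot d=o(1)$.

Similarly, in every episode the density of $w(1)$ given $w(2)$ is at most $\sqrt K$. So $|w(2)-w(1)|\ge K^{-2}$ for all $k,h$, except with probability $4/\sqrt K$.

Every estimate is now constant in $a$, or affine with slope of magnitude $|c|\ge d^{-47}=2\mu$. Its gradient is constant, and $c^2/2\ge\mu|c|$ gives the PL inequality. In the nonconstant case, projected ascent with unit step reaches the maximizing endpoint within $d^{47}\le L/\mu$ steps. ∎

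The proof of (a) is unchanged for $\mathcal A=\{0,1\}$. It therefore also contradicts the one-chain bound in Theorem 4.2 of Ishfaq et al. (2024), with $\tilde O$ understood as in Section A.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under review, appendix.

Q. Cai, Z. Yang, C. Jin and Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.

A. Cassel, H. Luo, A. Rosenberg and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024. arXiv:2405.07637.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015. arXiv:1506.02629.

A. R. Esposito, M. Gastpar and I. Issa. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777, 2019.

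H. Ishfaq, Q. Cui, V. Nguyen, A. Ayoub, Z. Yang, Z. Wang, D. Precup and L. F. Yang. Randomized exploration for reinforcement learning with general value function approximation. ICML, 2021. arXiv:2106.07841.

H. Ishfaq, Q. Lan, P. Xu, A. R. Mahmood, D. Precup, A. Anandkumar and K. Azizzadenesheli. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR, 2024. arXiv:2305.18246.

C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

T. Kitamura, S. Liu and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.

P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli and A. Anandkumar. Langevin Monte Carlo for contextual bandits. ICML, 2022.

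A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta and A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020. arXiv:1911.00567.
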